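# Online Security Learning when the Byzantine Coalition Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Wang showed that a team facing hidden action overwrites can earn its security value with regret $\widetilde{\mathcal O}(\sqrt K)$, provided that the same agents are compromised in all $K$ episodes. We determine how far this condition can be relaxed. The coalition may now change between episodes, at most $L$ times, and the benchmark is the best return that one policy guarantees against every candidate coalition. For horizon $H$, $S$ states and $A$ joint actions, the minimax regret is
$$\sqrt K+\min\bigl\{L,\ A^{\Theta(H)}\sqrt K\bigr\},$$
up to factors polynomial in the model size and $\log K$. The lower bound uses two candidate agents and shows that each switch costs $\Omega(HS)$. This cost must be paid in advance: every learner with polynomial-size $\sqrt K$ regret in ordinary MDPs can be driven to linear regret by $\widetilde{\mathcal O}(\sqrt K)$ switches. The upper bound is additive in $L$, although $L$ hidden changes usually cost $\sqrt{LK}$. It rests on an inequality showing that uncertainty about the coalition affects attainable value only at second order.

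## 1 Introduction

A cooperative team depends on its members executing the joint plan. Sun and Wang [1] introduced the Byzantine team MDP to study what happens when some do not. A hidden coalition sees each planned action and replaces its own coordinates, and the team observes only rewards and states. Their learner has security regret $\widetilde{\mathcal O}(H^2S\sqrt{AK})+\mathbb E[D_K]$, where the response gap $D_K$ measures how far the realized attack is from a worst one.

That guarantee assumes that the coalition never changes, and [1] notes that an episode-varying identity falls outside its reduction. In a long deployment, however, agents are repaired and others are compromised. We therefore allow the coalition to move between episodes. Our results answer three questions.

**What does a change of identity cost?** Every learner has regret $\Omega(H\min\{K,SL,A^{\Omega(H)}\sqrt{SK}\})$, even if it knows that exactly one of two named agents is compromised. Thus no bound of the form $\mathrm{poly}(H,S,A)K^{1-\epsilon}+\mathbb E[D_K]$ survives unrestricted changes.

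**Can a learner pay only for the changes that occur?** It cannot. A learner whose regret on one particular attack-free MDP is below $cHSL$ has regret $\Omega(HK)$ under some attack with $L$ switches. A horizon logarithmic in $L$ and $S$ suffices. In particular, $\widetilde{\mathcal O}(\sqrt K)$ switches defeat the learner of [1].

**What is attainable when a bound on the changes is known?** There is a learner with regret $\widetilde{\mathcal O}(H^3SA\sqrt{YK}+H^4SAL)$, where $Y$ is the number of one-step outcomes. The switching term is optimal in both $L$ and $S$. Hence the $\sqrt K$ rate of [1] extends, with polynomial factors, to about $\sqrt K$ switches and no further.

### 1.1 Related Work

**Hidden opponents.** Tian et al. [2] obtained $K^{2/3}$ regret against the value of a Markov game with unobserved opponent actions. Square-root rates are due to Appel and Kosoy [3] for robust MDPs, to [1] for Byzantine teams, and to Liu et al. [5] for simultaneous-move games and the empirical Nash value of [4]. These benchmarks are rectangular. Applied to a moving coalition, they let the benchmark attacker use different coalitions at different stages of one episode, which can lower the value by $\Omega(H)$.

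**Mobile faults and coupled uncertainty.** Faults that move among processors go back to Ostrovsky and Yung [6]. Mannor et al. [7] study planning under uncertainty coupled across stages. Latent MDPs [8] also have an episode-level hidden variable, and their lower bound is exponential in its number of values. Two values suffice here. Combination locks are a standard source of hardness, used for example in [2] for external regret. Our lock is new in working against the weaker security benchmark.

**Switching and corruption.** Tracking $L$ changes in bandits or MDPs costs $\sqrt{LK}$ [9, 10], and [4] gives this rate for $L$ changes of the opponent's whole policy. We count only changes of identity, so the overwrite strategy may change in every episode. The counting step of our lower bound follows the arguments of Bogunovic et al. [11] for corrupted bandits. Corruption upper bounds do not apply, because one switch affects all later episodes.

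**Tools.** We use the minimax passage to Bayesian regret [12, 13], a log-barrier form of inverse-gap-weighted exploration [14], and policy-dependent forecasts as in [3]. Charging an informed player's advantage to the information it reveals is an idea from repeated games [15, 16].

## 2 Byzantine Team MDPs with a Moving Coalition

### 2.1 Model and Security Benchmark

There are $n$ agents, each with at least two actions. The joint action set $\mathcal A$ has size $A\ge2^n$. An episode starts at a fixed state $s_1\in\mathcal S$ and lasts $H$ stages. At stage $h$, executing $a$ in state $s$ produces a reward and a next state from $P_h^{\rm phys}(\cdot\mid s,a)$.

We assume that these outcomes lie in a known finite set $\mathcal Y\subset[0,1]\times\mathcal S$ of size $Y$. Binary rewards give $Y=2S$. This is a restriction relative to [1]. We call $z=(h,s,a)$ a *row* and put $d=HSA$.

A coalition $B\subseteq[n]$ sees the planned action $a$ and may replace its coordinates by any $u$, so that $a\oplus_Bu=(a_{-B},u)$ is executed. For a randomized history-dependent policy $\varpi$, let $W_B(\varpi)$ be the least expected return over all overwrite strategies of $B$.

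An *instance* is a kernel $P^{\rm phys}$ together with a nonempty family $\mathcal B$ of coalitions. Both are unknown to the learner. Define
$$W(\varpi)=\min_{B\in\mathcal B}W_B(\varpi),\qquad v^\star=\max_\varpi W(\varpi).$$
The maximum is attained by compactness. When $|\mathcal B|=1$, this is the benchmark of [1].

### 2.2 Online Learning under Identity Switches

Before episode $k$, the attacker secretly selects $B_k\in\mathcal B$. This selection and the ensuing overwrites may depend on the public transcript and on private randomness. An *$L$-switch attack* always satisfies $|\{k:B_{k+1}\ne B_k\}|\le L$.

The learner sees planned actions, rewards and states. By Kuhn's theorem, its private randomness can be absorbed into its policies, so we take the deployed policy $\varpi_k$ to be a function of the earlier transcript. The attacker may therefore know $\varpi_k$.

Let $m_k$ be the conditional expected return of episode $k$. Following [1], set
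$$\mathrm{Reg}_K=\sum_k(v^\star-m_k),\qquad \mathrm{Reg}^{\rm sec}_K=\sum_k\bigl(v^\star-W(\varpi_k)\bigr),\qquad D_K=\sum_k\bigl(m_k-W(\varpi_k)\bigr).$$
Then $D_K\ge0$ and $\mathrm{Reg}^{\rm sec}_K=\mathrm{Reg}_K+D_K$.

Let $\mathfrak R_K(L)$ be the minimax value of $\mathbb E[\mathrm{Reg}_K]$ over instances and $L$-switch attacks. Equivalently, it is the best $C$ in a guarantee $\mathbb E[\mathrm{Reg}^{\rm sec}_K]\le C+\mathbb E[D_K]$.

## 3 Structure of an Uncertain Identity

Let $P$ be the trajectory law of a Markov policy $\pi$ in a possibly history-dependent environment. Its *occupancy* $\mu(z)$ is the probability of visiting row $z$. Its *Markov projection* $Q(\cdot\mid z)$ is the conditional law of the outcome at $z$, chosen arbitrarily if $\mu(z)=0$.

Write $J(\varpi,Q)$ for the expected return of $\varpi$ in the MDP with kernel $Q$. By induction on $h$, the policy $\pi$ has occupancy $\mu$ in $Q$. Hence $J(\pi,Q)$ is the expected return under $P$. If $\pi$ is fully mixed, no policy in $Q$ visits a row outside the support of $\mu$.

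The projection of an attack by one coalition is again an attack by that coalition. For a mixture of coalitions this fails. The next result bounds the loss in terms of $\mathsf D(P,P')=\sum_\tau(\sqrt{P(\tau)}-\sqrt{P'(\tau)})^2$.

**Proposition 3.1 (Identity matters at second order).** Fix an instance, an optimal policy $\varpi^\star$, and a fully mixed Markov policy $\pi$. For each $B\in\mathcal B$, let $P^B$ be the trajectory law of $\pi$ under some overwrite strategy of $B$. Let $P^{\rm mix}=\sum_Bp_BP^B$ for a probability vector $p$.

Let $\widehat P$ be the law of $\pi$ in an arbitrary environment, with occupancy $\widehat\mu$ and projection $\widehat Q$. If the occupancy of $\varpi^\star$ in $\widehat Q$ is at most $\kappa\widehat\mu$, then
$$v^\star-J(\varpi^\star,\widehat Q)\le H^2\sqrt{\kappa\,\mathsf D(P^{\rm mix},\widehat P)}+11H^3\kappa\sum_Bp_B\,\mathsf D(P^B,\widehat P).$$

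Only the error in forecasting the mixture appears under a square root. The error caused by not knowing $B$ enters linearly. This is why the cost of switching will be additive.

## 4 What a Moving Coalition Can Hide

### 4.1 A Lock Guarded by Two Identities

The hard instance contains a gate followed by a lock. Agent 2 can make the gate fail with probability $1/4$, and agent 1 can eject the team from the lock. Either attack alone is tolerable if the team knows a secret action sequence that reduces the chance of accidental ejection.

Agent 1 conceals a correct action by ejecting the team just often enough to make that action look incorrect. Each time the team survives such a step, it becomes less likely that agent 1 is the compromised one. Concealment therefore cannot continue forever. It can, however, cover two thirds of the sequence, and a random guess rarely gets that much right.

The attacker needs a fresh identity only after a visit to this lock. We add decoy locks, so that the learner must exhaust the attacker's switches at each lock separately.

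### 4.2 Linear Regret under Few Switches

**Theorem 4.1 (Cost of identity switches).** There is a universal $c>0$ with the following property. Let $S\ge4$, $A\in\{8,12,16,\dots\}$, $H\ge5\log_2S$, $K\ge100S$ and $L\ge1$. The statements below hold with three agents, binary rewards and the known family $\mathcal B=\{\{1\},\{2\}\}$.

(a) $\ \mathfrak R_K(L)\ge cH\min\{K,\ SL,\ A^{cH}\sqrt{SK}\}$.

(b) Suppose $6\le L\le c\min\{K,A^{cH}\}$. There is a kernel $P^0$ such that every learner with expected regret at most $cHSL$ on $P^0$, in the absence of overwrites, has expected regret at least $cHK$ on another instance under an $L$-switch attack.

For example, take $S=4$, $A=8$ and $H=\lceil C\log K\rceil$ with $C$ a large constant. Any learner with regret $\mathrm{poly}(H,S,A,\log K)\sqrt K$ in ordinary MDPs satisfies the hypothesis of (b) for some $L=\widetilde{\mathcal O}(\sqrt K)$, once $K$ is large. This includes the learner of [1]. Its return regret and its security regret are then linear in $K$.

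## 5 Security Learning with an Additive Switching Cost

**Method.** We round the instance to a finite grid $\mathcal F$ with $\log|\mathcal F|=\widetilde{\mathcal O}(dY)$. By the minimax theorem, it then suffices to design a learner for each prior on pairs consisting of an instance $F\in\mathcal F$ and a deterministic $L$-switch attack. Appendix C.1 gives this reduction. We write $v_f$ for the security value of instance $f$.

The learner sets an optimistic target and explores in proportion to its predicted shortfall. Proposition 3.1 turns each shortfall into evidence against every instance whose value is close to the target or above it.

### 5.1 Forecasts and the Decision Rule

Given the transcript before episode $k$, let $\widehat P_k^\pi$ be the posterior predictive trajectory law of a Markov policy $\pi$. Denote its occupancy and projection by $\widehat\mu_k^\pi$ and $\widehat Q_k^\pi$.

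**Lemma 5.1 (Exploration scaled to the shortfall).** For every target $\bar v\in[0,H]$ there is a fully mixed Markov policy $\pi$ with the following property. Put $\widehat m=J(\pi,\widehat Q_k^\pi)$ and $g=\bar v-\widehat m$. If $g>H/K$, then every policy $\varpi$, with occupancy $\nu$ in $\widehat Q_k^\pi$, satisfies
$$\nu\le\frac{4d}{g}\Bigl(\widehat m+\frac g4-J(\varpi,\widehat Q_k^\pi)\Bigr)\widehat\mu_k^\pi.\tag{1}$$

### 5.2 The Target-Lowering Learner

For $K\ge2$, define
$$E_L=(L+1)\log(KA),\qquad \Lambda_1=\log|\mathcal F|+2\log K,\qquad \Lambda_2=2\Lambda_1+6E_L\lceil\log_2K\rceil,$$
$$\Lambda=4H^2\sqrt{dK\Lambda_1}+44H^3d\Lambda_2.$$

**Algorithm 1.** Start with the counter $C_1(v)=0$ for all $v\in[0,H]$. In episode $k$:

1. Set $\bar v_k=\sup\{v\in[0,H]:C_k(v)\le\Lambda\}$, with $\sup\emptyset=0$.
2. Apply Lemma 5.1 with target $\bar v_k$, obtaining $\pi_k$, $\widehat m_k$ and $g_k$.
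3. Deploy $\pi_k$, observe the trajectory $\tau_k$, and update the posterior.
4. Set $C_{k+1}(v)=C_k(v)+g_k\mathbf 1\{g_k>H/K,\ v\ge\bar v_k-g_k/2\}$.

**Lemma 5.2 (The true value is not discarded).** With probability at least $1-2/K$, we have $C_{K+1}(v_F)\le\Lambda$.

### 5.3 Security-Regret Guarantee

**Theorem 5.3.** Let $K\ge2$ and $0\le L\le K$. There is a learner, which knows $L$ but neither the kernel nor $\mathcal B$, such that on every instance and under every $L$-switch attack,
$$\mathbb E[\mathrm{Reg}^{\rm sec}_K]\le\widetilde{\mathcal O}\bigl(H^3SA\sqrt{YK}+H^4SAL\bigr)+\mathbb E[D_K].$$
Moreover, $\mathfrak R_K(L)\le\widetilde{\mathcal O}\bigl(H\sqrt{dYA^HK}\bigr)$ for every $L$.

The second bound is a standard exponential-weights estimate. Combining both bounds with Theorem 4.1(a) and the $\Omega(\sqrt K)$ lower bound for two-armed Bernoulli bandits [9] gives the full rate.

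**Corollary 5.4.** In the setting of Theorem 4.1, for all $0\le L\le K$,
$$\Omega\bigl(\sqrt K+\min\{L,A^{cH}\sqrt K\}\bigr)\le\mathfrak R_K(L)\le\mathrm{poly}(H,S,A,\log K)\bigl(\sqrt K+\min\{L,A^{H/2}\sqrt K\}\bigr).$$
In particular, when $A^{cH}\ge\sqrt K$, the minimax regret is $\sqrt K+L$ up to polynomial factors.

### 5.4 Comparison with the Closest Guarantees

The table suppresses logarithms and polynomial factors in the model size.

| Work | Restriction on the attacker | Benchmark | Regret |
|---|---|---|---|
| Sun and Wang [1] | Fixed identity | Security value | $\sqrt K$ |
| Liu et al. [4] | $L$ changes of its entire Markov policy | Empirical Nash value (rectangular) | $\sqrt{(L+1)K}$ |
| Liu et al. [5] | A Markov policy in each episode | Empirical Nash value (rectangular) | $\sqrt K$ |
| [1] with periodic restarts | $L$ identity switches at preset times | $v^\star$ | $\sqrt K+L^{1/3}K^{2/3}$ |
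| This work | $L$ adaptive identity switches | $v^\star$ | $\sqrt K+L$, tight for $H\gtrsim\log(SK)$ |

For a fixed identity, [1] has better polynomial factors than Theorem 5.3.

## 6 Conclusion

The fixed-identity assumption in Byzantine team MDPs can be weakened to about $\sqrt K$ switches without changing the rate in $K$. Beyond that point, regret grows linearly in the number of switches until it reaches a level exponential in the horizon. A team must pay for this protection even if no switch occurs.

Our upper bound is statistical and does not give an efficient algorithm. The cost of one switch lies between $\Omega(HS)$ and $\widetilde{\mathcal O}(H^4SA)$, and we have not closed that gap. Our attacks are not exact worst responses, so the rate under the additional promise $D_K=0$ also remains open.

## Appendix A. Proofs for Section 3

**Proof of Proposition 3.1.** Let $\bullet$ stand for either $\mathrm{mix}$ or a coalition $B$. Let $\mu^\bullet$ and $Q^\bullet$ be the occupancy and projection of $P^\bullet$, using the physical row wherever $\mu^\bullet(z)=0$.

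Each row of $Q^B$ is an average of the laws $P^{\rm phys}_h(\cdot\mid s,a\oplus_Bu)$. So a Markov overwrite strategy of $B$ implements $Q^B$, and
$$J(\varpi^\star,Q^B)\ge v^\star\qquad\text{for every }B\in\mathcal B.\tag{2}$$

*Step 1: estimates for one row.* Fix $z$ with $\widehat\mu(z)>0$ and suppress it from the notation. Put
$$\rho^\bullet=\frac{\mu^\bullet}{\widehat\mu},\qquad e^\bullet=\sum_{o\in\mathcal Y}\Bigl(\sqrt{\rho^\bullet Q^\bullet(o)}-\sqrt{\widehat Q(o)}\Bigr)^2,\qquad b=\sum_o\sqrt{Q^\bullet(o)\widehat Q(o)}\in[0,1].$$
Then $e^\bullet=\rho^\bullet+1-2b\sqrt{\rho^\bullet}$. Hence $e^\bullet\ge1-b^2$ and $e^\bullet\ge(\sqrt{\rho^\bullet}-1)^2$. The latter gives $|\rho^\bullet-1|\le2\sqrt{e^\bullet}+e^\bullet$. Using Le Cam's inequality $\mathrm{TV}^2\le1-b^2$ and $\mathrm{TV}\le1$, we obtain
$$\mathrm{TV}(Q^\bullet,\widehat Q)\le\sqrt{e^\bullet},\qquad |\rho^\bullet-1|\,\mathrm{TV}(Q^\bullet,\widehat Q)\le3e^\bullet,\qquad \mathsf D(Q^\bullet,\widehat Q)=2(1-b)\le2e^\bullet.\tag{3}$$
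Convexity of $x\mapsto(\sqrt x-\sqrt y)^2$ gives $e^{\rm mix}\le\sum_Bp_Be^B$.

*Step 2: expansion of the value.* Let $\mathbb E$ refer to running $\varpi^\star$ in $\widehat Q$, with histories $\eta_h$ and rows $z_h$. Put $X^\bullet=\mathbb E\sum_he^\bullet(z_h)$.

Let $V^B_h(\eta_h)$ and $\widehat V_h(\eta_h)$ be the values-to-go of $\varpi^\star$ in $Q^B$ and $\widehat Q$. Let $\Phi^B_h=V_h^B-\widehat V_h$. Subtracting the two Bellman recursions gives
$$\Phi_h^B(\eta_h)=\mathbb E\Bigl[\sum_{t\ge h}\bigl\langle (Q^B-\widehat Q)(z_t),\ r+V^B_{t+1}\bigr\rangle\Bigm|\eta_h\Bigr].\tag{4}$$
Since $r+V^B_{t+1}\in[0,H]$, each summand has absolute value at most $H\sqrt{e^B(z_t)}$. By Jensen and Cauchy–Schwarz,
$$\mathbb E[(\Phi_h^B)^2]\le H^3X^B.\tag{5}$$
Substitute $V^B=\widehat V+\Phi^B$ in (4) at $h=1$, average over $B$, and use (2):
$$v^\star-J(\varpi^\star,\widehat Q)\le\mathbb E\sum_h\Bigl\langle\sum_Bp_B(Q^B-\widehat Q),\ r+\widehat V_{h+1}\Bigr\rangle+\sum_Bp_B\,\mathbb E\sum_h\bigl\langle Q^B-\widehat Q,\ \Phi^B_{h+1}\bigr\rangle.\tag{6}$$

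*Step 3: the first sum.* At each row, $\sum_Bp_B\rho^B(Q^B-\widehat Q)=\rho^{\rm mix}(Q^{\rm mix}-\widehat Q)$. Therefore
$$\sum_Bp_B(Q^B-\widehat Q)=(Q^{\rm mix}-\widehat Q)+(\rho^{\rm mix}-1)(Q^{\rm mix}-\widehat Q)-\sum_Bp_B(\rho^B-1)(Q^B-\widehat Q).$$
By (3), pairing this with a $[0,H]$-valued function gives at most $H\sqrt{e^{\rm mix}}+6H\sum_Bp_Be^B$. The first sum in (6) is thus at most
$$H\sqrt{HX^{\rm mix}}+6H\sum_Bp_BX^B.$$

*Step 4: the second sum.* Write
$$Q^B-\widehat Q=2\sqrt{\widehat Q}\,\Bigl(\sqrt{Q^B}-\sqrt{\widehat Q}\Bigr)+\Bigl(\sqrt{Q^B}-\sqrt{\widehat Q}\Bigr)^2.$$
By (3) and $|\Phi^B_{h+1}|\le H$,
$$\bigl\langle Q^B-\widehat Q,\Phi^B_{h+1}\bigr\rangle\le2\sqrt{2e^B}\,\bigl\langle\widehat Q,(\Phi^B_{h+1})^2\bigr\rangle^{1/2}+2He^B.$$
Take expectations and sum over $h$. Cauchy–Schwarz and (5) bound the result by
$$2\sqrt{2HX^B}\sqrt{H^3X^B}+2HX^B\le5H^2X^B.$$

*Step 5: change of measure.* By hypothesis, $X^\bullet\le\kappa\sum_z\widehat\mu(z)e^\bullet(z)$. The rows of stage $h$ contribute to this sum at most the $\mathsf D$-distance between the laws of (state, action, outcome) at that stage under $P^\bullet$ and $\widehat P$. Data processing gives $X^\bullet\le\kappa H\,\mathsf D(P^\bullet,\widehat P)$. Substituting in Steps 3 and 4 proves the proposition. ∎

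## Appendix B. Proofs for Section 4

### B.1 The instances

A joint action is $(a^1,a^2,a^3)\in\{0,1\}^2\times[N]$, where $N=A/4\ge2$. Set
$$q=\lfloor\log_2(S-2)\rfloor,\qquad m=2^q-1,\qquad \ell=\lfloor H/9\rfloor,\qquad U=H-q-1-3\ell.$$
The hypotheses give $S/8\le m\le S$, $\ell\ge H/18$ and $U\ge H/3$. For a parameter $\beta\in(0,1/2]$, set
$$\alpha=3^{-1/(3\ell)},\qquad \gamma=(1-\beta)^{1/(2\ell)},\qquad \varepsilon=\frac{\beta U}{128},\qquad \delta=N^{-\ell/5}.$$
Since $N\ge A^{1/3}$, we have $\delta\le A^{-H/270}$.

The kernel $P^0$ has four phases, described in terms of executed actions.

1. *Selection ($q$ stages).* The parity of $a^3$ steers deterministically down a binary tree to a leaf in $\{0,\dots,m\}$. Leaf $0$ is absorbing.
2. *Gate (one stage).* At a leaf $i\ge1$, the team stays with probability $(3+\beta)/4$ if $a^2=0$, and with probability $3/4$ if $a^2=1$. Otherwise it moves to the absorbing state *rejected*.
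3. *Lock ($3\ell$ stages).* At a leaf $i\ge1$, the team stays with probability $\alpha\gamma$ if $a^1=0$, and with probability $0$ if $a^1=1$. Otherwise it moves to the absorbing state *ejected*.
4. *Payoff ($U$ stages).* The state no longer changes. Rewards are Bernoulli, with mean $0$ at *rejected*, $1/2$ at *ejected*, $1$ at a leaf $i\ge1$, and $1/2-\beta/128$ at leaf $0$.

All earlier rewards are zero. Reusing state names across stages, this needs $2^q+2\le S$ states.

Leaf $0$ guarantees $U/2-\varepsilon$ against both coalitions. Without overwrites, any other leaf yields at most
$$\frac{3+\beta}4\cdot\frac U2\Bigl(1+\frac{(1-\beta)^{3/2}}3\Bigr)\le\frac U{24}\Bigl(12-\frac\beta2+\frac{\beta^3}2\Bigr)\le\frac U2-2\varepsilon,\tag{7}$$
where we used $(1-\beta)^{3/2}\le(1-\beta)(1-\beta/2)$.

For $i\in[m]$ and $\theta\in[N]^{3\ell}$, the kernel $P^{i,\theta}$ differs from $P^0$ only at leaf $i$:

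- At the gate, $a^2=0$ passes with probability $1$.
- At the $j$-th lock stage, an action with $a^1=0$ and $a^3=\theta_j$ stays with probability $\alpha$.

A planned action of the second kind is called a *hit*.

Consider the policy that goes to leaf $i$, always plans $a^1=a^2=0$, and follows $\theta$. Against $\{1\}$ it passes the gate, so it earns at least $U/2$. Against $\{2\}$ it passes with probability at least $3/4$ and then completes the lock with probability $1/3$, so it earns at least $\frac34\cdot\frac23U$. Therefore
$$v^\star\ge U/2\qquad\text{in }P^{i,\theta}.\tag{8}$$

### B.2 A dichotomy

**Lemma B.1.** Let $M$ be an integer with
$$1\le M\le\min\Bigl\{\frac K{100},\ \frac L{12\beta},\ \frac1{54\,\delta\beta^2}\Bigr\}.$$
Suppose a learner has expected regret at most $mM\varepsilon/6$ on $P^0$ without overwrites. Then it has expected regret at least $K\varepsilon/4$ on some $P^{i,\theta}$ under an $L$-switch attack.

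**Proof.** *Step 1: the attack.* Fix $(i,\theta)$. A *visit* is an episode that reaches leaf $i$, and $N_i$ is the number of visits.

The attacker draws independent Bernoulli$(\beta)$ bits $\xi_1,\dots,\xi_M$, and sets $\xi_j=0$ for $j>M$. In an episode preceded by exactly $j-1$ visits, it uses coalition $\{1\}$ if $\xi_j=1$ and coalition $\{2\}$ otherwise. The coalitions overwrite only as follows.

- Coalition $\{2\}$ sets $a^2=1$ at the gate of leaf $i$.
- At each of the first $2\ell$ hits of a visit, coalition $\{1\}$ sets $a^1=1$ with probability $(1-\gamma)/(1-w)$. Here $w$ is the conditional probability that $\xi_j=0$ given the public transcript, defined recursively under this attack.

Step 2 shows that $w\le\gamma$, so this is a valid probability. Call this the *ideal attack*.

The *actual attack* follows the same rules, except that it resets all bits to zero at the outset if $\sum_j\xi_j>L/2$. Each bit equal to one causes at most two switches, so the actual attack is an $L$-switch attack. By Markov's inequality, the two attacks differ with probability at most $2\beta M/L\le1/6$.

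*Step 2: what the ideal attack shows.* Let $j\le M$. When the $j$-th visit reaches the gate, the transcript is independent of $\xi_j$, because that bit has not yet influenced any overwrite.

If the plan has $a^2=0$, the team passes with probability $\beta+\frac34(1-\beta)=(3+\beta)/4$. If it has $a^2=1$, the team passes with probability $3/4$. Both values agree with $P^0$. After passing, $w\le1-\beta=\gamma^{2\ell}$.

A planned lock action that is not a hit has the same outcome law as in $P^0$ under either coalition. It therefore leaves $w$ unchanged.

At one of the first $2\ell$ hits, the conditional probability of an overwrite is $1-\gamma$. So the team stays with probability $\alpha\gamma$, as in $P^0$, and staying changes $w$ to $w/\gamma$. Hence, before the $t$-th hit with $t\le2\ell$, we have $w\le\gamma^{2\ell-t+1}\le\gamma$.

Stop the transcript when the $(M+1)$-th visit reaches the gate, if it ever does. Up to that time, the conditional outcome laws differ from those of $P^0$ only at hits after the $2\ell$-th hit of a visit. There are at most $\ell$ of these per visit, and at each the staying probability is $\alpha$ instead of $\alpha\gamma$.

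*Step 3: information.* We have $1-\gamma\le\beta/\ell$ and $\alpha^{-1}-1\ge1/(3\ell)$. Thus
$$\mathrm{KL}\bigl(\mathrm{Ber}(\alpha\gamma)\,\|\,\mathrm{Ber}(\alpha)\bigr)\le\frac{(1-\gamma)^2}{\alpha^{-1}-1}\le\frac{3\beta^2}\ell.$$
Let $\mathbb P_0$ be the transcript law on $P^0$ without overwrites. It does not depend on $\theta$.

For a fixed transcript and uniform $\theta$, the number of hits in a given visit is dominated by $Z\sim\mathrm{Bin}(3\ell,1/N)$. Since $2-1/N\le N^{3/5}$ for integers $N\ge2$,
$$\Pr(Z\ge2\ell)\le N^{-2\ell}\,\mathbb E[N^Z]=N^{-2\ell}(2-1/N)^{3\ell}\le\delta.$$
By the chain rule, the relative entropy of $\mathbb P_0$ with respect to the ideal law, on stopped transcripts, averages to at most $3M\delta\beta^2\le1/18$ over $\theta$. By Pinsker and Jensen, the total variation distance averages to at most $1/6$.

*Step 4: some lock is rarely visited.* By (7), the regret on $P^0$ is at least $\varepsilon\sum_{i\ge1}\mathbb E_0[N_i]$. The hypothesis and Markov's inequality show that $\mathbb P_0(N_i>M)$ averages to at most $1/6$ over $i\in[m]$.

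The event $\{N_i>M\}$ is determined by the stopped transcript. Adding the three errors of $1/6$, we find $(i,\theta)$ for which $\Pr(N_i\le M)\ge1/2$ under the actual attack.

*Step 5: regret.* Condition on the past, the bits and the leaf reached.

- An episode that is not a visit has expected return at most $U/2-\varepsilon$.
- A visit under $\{2\}$ has expected return at most $\frac34\cdot\frac23U=U/2$.
- A visit under $\{1\}$ has expected return at most $2U/3$.

The expected number of visits under $\{1\}$ is at most $\beta M$. By (8),
$$\mathbb E[\mathrm{Reg}_K]\ge\frac{\varepsilon(K-M)}2-\frac{\beta MU}6=\varepsilon\Bigl(\frac{K-M}2-\frac{64M}3\Bigr)\ge\frac{K\varepsilon}4.\qquad∎$$

### B.3 Proof of Theorem 4.1

For (a), take
$$M=\Bigl\lfloor\frac K{100m}\Bigr\rfloor,\qquad \beta=\min\Bigl\{\frac12,\ \frac L{12M},\ \frac1{\sqrt{54\delta M}}\Bigr\}.$$
Then $M\ge1$ and $K/(200m)\le M\le K/S$. By Lemma B.1, every learner has expected regret at least $K\varepsilon/1200$ on $P^0$ or on some $P^{i,\theta}$. Finally, $K\varepsilon\ge\beta HK/384$ and $\beta K=\Omega(\min\{K,SL,\sqrt{SK/\delta}\})$.

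For (b), take $\beta=1/2$ and $M=\lfloor L/6\rfloor\ge L/12$. For small $c$, the conditions of Lemma B.1 hold. Its two thresholds are $mM\varepsilon/6=\Omega(HSL)$ and $K\varepsilon/4=\Omega(HK)$. ∎

## Appendix C. Proofs for Section 5

### C.1 Reduction to a prior

Let $\mathcal F$ consist of the instances whose kernel probabilities are multiples of $1/(YHK^2)$. There are at most $2^{2^n}\le2^A$ families of coalitions, so
$$\log|\mathcal F|\le dY\log(YHK^2+1)+A\log2.$$
Every instance has a counterpart in $\mathcal F$ with the same family and with each row within total variation $1/(HK^2)$.

Couple the two instances under the same learner and attack. Their transcripts differ with probability at most $1/K$, so the expected total rewards differ by at most $H$. The same coupling over one episode shows that their security values differ by at most $H/K^2$. Hence the expected regrets differ by at most $2H$.

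There are finitely many deterministic learners. There are also finitely many pairs of an instance in $\mathcal F$ and a deterministic $L$-switch attack, and every randomized attack is a mixture of deterministic ones. By von Neumann's minimax theorem, a bound on Bayesian regret that holds for every prior is attained by one randomized learner against all such pairs. Kuhn's theorem puts this learner in the form of Section 2.2.

### C.2 Proof of Lemma 5.1

Drop the index $k$. Let $\Pi_0$ be the compact convex set of Markov policies whose action probabilities are all at least $1/(5dK)$.

The support $\mathcal Z$ of $\widehat\mu^\pi$ is the same for all $\pi\in\Pi_0$, and it contains every action at each reachable stage and state. On $\mathcal Z$, the kernel $\widehat Q^\pi$ is continuous in $\pi$. So is
$$\lambda(\pi)=\frac1{4d}\max\bigl\{\bar v-J(\pi,\widehat Q^\pi),\ H/K\bigr\}.$$

The occupancies of all policies in $\widehat Q^\pi$ form a polytope, each point of which is realized by a Markov policy. The return is a linear function $J(\nu)$ on this polytope. Let $\nu^+$ be the unique maximizer of the strictly concave function
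$$J(\nu)+\lambda(\pi)\sum_{z\in\mathcal Z}\log\nu(z).$$
It is positive on $\mathcal Z$. First-order optimality gives, for every occupancy $\nu$,
$$\lambda(\pi)\sum_{z\in\mathcal Z}\frac{\nu(z)}{\nu^+(z)}\le\lambda(\pi)d+J(\nu^+)-J(\nu).\tag{9}$$

Let $\pi^+$ be the Markov policy that realizes $\nu^+$ and is uniform at unreachable states. For $(h,s,a)\in\mathcal Z$, apply (9) to the policy that follows $\pi^+$ but plays $a$ at $(h,s)$. This gives
$$1/\pi^+_h(a\mid s)\le d+H/\lambda(\pi)\le5dK,$$
so $\pi^+\in\Pi_0$.

Among Markov policies that are uniform at unreachable states, $\pi^+$ uniquely maximizes $e^{J(\nu)/\lambda(\pi)}\prod_{z\in\mathcal Z}\nu(z)$. This expression is jointly continuous in $\pi$ and in the candidate policy. By Berge's theorem, the map $\pi\mapsto\pi^+$ is continuous.

Brouwer's theorem now gives a policy with $\pi^+=\pi$. For this policy, $\nu^+=\widehat\mu^\pi$ and $J(\nu^+)=\widehat m$. If $g>H/K$, then $\lambda(\pi)=g/(4d)$, and (9) implies (1). ∎

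### C.3 Proof of Lemma 5.2

Given $\tau_{<k}$, let $\widehat P_k$ be the law of $\tau_k$. Let $P_k^f$ be its law given also $F=f$, and $P_k^{f,B}$ its law given also $B_k=B$. Put $p_k^f(B)=\Pr(B_k=B\mid F=f,\tau_{<k})$. Define
$$I_k=\mathsf D(P_k^F,\widehat P_k),\qquad T_k=\sum_Bp_k^F(B)\,\mathsf D(P_k^{F,B},\widehat P_k),\qquad T'_k=\sum_Bp_k^F(B)\,\mathsf D(P_k^{F,B},P^F_k).$$
The triangle inequality for $\sqrt{\mathsf D}$ gives $T_k\le2I_k+2T'_k$.

*Step 1: one increment of the counter.* Suppose $g_k>H/K$ and $v_F\ge\bar v_k-g_k/2=\widehat m_k+g_k/2$. Let $\varpi^\star$ be optimal for $F$, and put $G=v_F-J(\varpi^\star,\widehat Q_k^{\pi_k})$.

The bracket in (1) is nonnegative, and for $\varpi^\star$ it is at most $G-g_k/4$. Hence $G\ge g_k/4$, and Proposition 3.1 applies with $P^B=P_k^{F,B}$ and $\kappa=4dG/g_k$:
$$G\le H^2\sqrt{4dGI_k/g_k}+44H^3dGT_k/g_k.$$
Multiplying by $g_k/G$ and using $g_k/G\le4$, we obtain
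$$g_k\le4H^2\sqrt{dI_k}+44H^3dT_k.\tag{10}$$

*Step 2: information about the instance.* Condition on $F=f$. The conditional mean of $\sqrt{\widehat P_k(\tau_k)/P^f_k(\tau_k)}$ is $1-I_k/2\le e^{-I_k/2}$. So
$$\prod_ke^{I_k/2}\sqrt{\widehat P_k(\tau_k)/P^f_k(\tau_k)}$$
has mean at most one. Also, $\prod_k\widehat P_k(\tau_k)/P^f_k(\tau_k)\ge\Pr(F=f)$. Averaging over $f$ gives
$$\mathbb E\exp\Bigl(\tfrac12\sum_kI_k\Bigr)\le\sum_f\sqrt{\Pr(F=f)}\le\sqrt{|\mathcal F|}.$$
By Markov's inequality, $\sum_kI_k\le\Lambda_1$ with probability at least $1-1/K$.

*Step 3: information about the identities.* Since $\mathsf D\le\mathrm{KL}$, the quantity $T'_k$ is at most the mutual information between $B_k$ and $\tau_k$ given the realized $(F,\tau_{<k})$. In particular, $T_k'\le\log A\le E_L$.

Replacing $B_k$ by the whole sequence $(B_1,\dots,B_K)$ can only increase this information. That sequence takes at most $(KA)^{L+1}$ values. The chain rule therefore gives, for every $k$,
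$$\mathbb E\Bigl[\sum_{t\ge k}T'_t\Bigm|F,\tau_{<k}\Bigr]\le E_L.$$
When the partial sum first exceeds $3jE_L$, it is at most $(3j+1)E_L$. The remaining sum then exceeds $2E_L$ with conditional probability at most $1/2$. By induction,
$$\Pr\Bigl(\sum_kT'_k>3jE_L\Bigr)\le2^{-j}.$$

Take $j=\lceil\log_2K\rceil$. With probability at least $1-2/K$, both $\sum_kI_k\le\Lambda_1$ and $\sum_kT_k\le\Lambda_2$. Summing (10) and applying Cauchy–Schwarz gives $C_{K+1}(v_F)\le\Lambda$. ∎

### C.4 Proof of Theorem 5.3

*The additive bound.* The Bayesian regret of Algorithm 1 is $\mathbb E\sum_k(v_F-\widehat m_k)$. Failure of the event in Lemma 5.2 contributes at most $2H$.

On that event, $x_k=\bar v_k-v_F\ge0$ for all $k$, and $v_F-\widehat m_k=g_k-x_k$. Three kinds of episode are immediate:

- Episodes with $g_k\le x_k$ contribute at most zero.
- Episodes with $g_k\le H/K$ contribute at most $H$ in total.
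- Episodes with $g_k>H/K$ and $g_k\ge2x_k$ add $g_k$ to the counter at $v_F$, so they contribute at most $\Lambda$ in total.

Every other episode has $x_k<g_k<2x_k$ and $x_k>H/(2K)$. Divide these episodes into $\lceil\log_2(2K)\rceil$ groups according to the interval $(2^{-j-1}H,2^{-j}H]$ containing $x_k$. Put $w_j=v_F+2^{-j-1}H$. In group $j$,
$$\bar v_k-g_k/2<v_F+x_k/2\le w_j<\bar v_k.$$
Each episode of the group therefore adds $g_k$ to the counter at $w_j$. Moreover, $C_k(w_j)\le\Lambda$ at the start of each, because $w_j<\bar v_k$ and $C_k$ is nondecreasing in $v$. So each group contributes at most $\Lambda+H$.

Together with Appendix C.1, this shows
$$\mathfrak R_K(L)\le5H+\Lambda+(\Lambda+H)\lceil\log_2(2K)\rceil=\widetilde{\mathcal O}\bigl(H^2d\sqrt{YK}+H^3d^2Y+H^3dL\bigr).$$
Regret never exceeds $HK$, and $\min\{HK,H^3d^2Y\}\le H^2d\sqrt{YK}$. The middle term can therefore be dropped. Substituting $d=HSA$ and adding $\mathbb E[D_K]$ proves the first claim.

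*The bound independent of $L$.* We use exponential weights as in [9], with one expert $\varpi^f$ that is optimal for each $f\in\mathcal F$.

Given the past and the attacker's randomness, the probability of a trajectory factors as $\varpi(\tau)\sigma_k(\tau)$. Here $\varpi(\tau)\le1$ is the product of the policy's action probabilities, and $\sum_\tau\sigma_k(\tau)=A^H$.

With current weights $\omega_k$, deploy the mixture $\bar\varpi_k(\tau)=\sum_f\omega_k(f)\varpi^f(\tau)$. Estimate the loss of expert $f$ by
$$\widehat\ell_k(f)=\frac{\varpi^f(\tau_k)}{\bar\varpi_k(\tau_k)}\Bigl(H-\sum_hR_{k,h}\Bigr).$$
This estimate is nonnegative and unbiased, and
$$\mathbb E\sum_f\omega_k(f)\widehat\ell_k(f)^2\le H^2\sum_\tau\sigma_k(\tau)=H^2A^H.$$
The exponential-weights inequality with learning rate $\eta$ bounds the expected regret to every expert by $\log|\mathcal F|/\eta+\eta KH^2A^H/2$. For the best $\eta$, this equals $H\sqrt{2A^HK\log|\mathcal F|}$.

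On instance $f$, expert $\varpi^f$ earns at least $v_f$ in expectation against each episode's attack. Adding the rounding error $2H$ completes the proof. ∎
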